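\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cL}{\mathcal L}

\title{Signed Wishart processes: crossing of the origin in finite time,\\ and half of the Marchenko--Pastur atom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a $\beta$-Wishart system of $n$ particles has dimension parameter close to $cn$ with $|c|<1$, its particles cannot all stay positive, and the system is continued on the real line. We ask how long the passage through the origin lasts when $n$ is large. Let $\beta>0$, and let the initial empirical measures converge in the $1$-Wasserstein distance to a law on $(0,\infty)$. We prove that the time of the last crossing converges in probability to a finite deterministic time $T$, which does not depend on $\beta$ and which we bound explicitly on both sides. The mass that has crossed grows continuously and stops at $(1-c)/2$. For $c>0$, this is half of the atom of the corresponding Marchenko--Pastur law. After time $T$, the limit on each side of the origin is, in square root variables, a free convolution with a semicircle law. Under a linear restoring force, the limiting equilibrium is a mixture of two Marchenko--Pastur laws of shape one, one on each half-line.
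\end{abstract}

\section{Introduction}

We write $x^\pm=\max(\pm x,0)$. The set $\mathcal P_1$ of probability measures on $\R$ with a finite first moment is endowed with the Wasserstein distance $W_1$. The image of a measure $\nu$ by $x\mapsto-x$ is $\check\nu$. If $\nu$ is carried by $[0,\infty)$, then $\sqrt\nu$ is the symmetric measure whose image by $x\mapsto x^2$ is $\nu$. The centered semicircle law of variance $v$ is $\mathrm{sc}_v$.

For $n\ge2$, $\beta>0$ and $c_n\in\R$, consider the system of stochastic differential equations
\begin{equation}\label{sde}
d\lambda^i_t=\frac{2}{\sqrt{\beta n}}\sqrt{|\lambda^i_t|}\,dB^i_t+\Big(c_n+\frac1n\sum_{j\ne i}K(\lambda^i_t,\lambda^j_t)\Big)dt,
\qquad K(x,y)=\frac{|x|+|y|}{x-y},
\end{equation}
where $\lambda^1_t\le\dots\le\lambda^n_t$ and the $B^i$ are independent Brownian motions. By \cite[Theorem 1]{LMS}, from every ordered initial point there is a unique global strong solution whose particles are distinct at almost every time and whose interaction terms are locally integrable in time. Initial points are deterministic throughout, and we set
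\[\nu^n_t=\frac1n\sum_{i=1}^n\delta_{\lambda^i_t}.\]

If $c_n\ge1$, nonnegative particles stay nonnegative and \eqref{sde} is the $\beta$-Wishart process. For $\beta=1$ and $c_n=m/n$, it describes the eigenvalues of $\frac1nM_tM_t^*$ for an $n\times m$ Brownian matrix $M$ \cite{Bru}. Kahn \cite{Kahn} expressed the mean-field limit as a rectangular free convolution, and showed that under a restoring force it relaxes to the Marchenko--Pastur law of shape $1/c$, where $c=\lim c_n$. His Theorem 3.5 requires $c\ge1$. His Proposition 3.4 does not: for $0<c<1$ the Marchenko--Pastur law, which now has an atom of mass $1-c$ at the origin, is still stationary for the limit equation. One may therefore ask whether particles started from positive positions build this atom, and how long it takes them.

The interaction decomposes as $K(x,y)=\sgn(x-y)+R(x,y)$, and the drift of $\lambda^i$ is
\begin{equation}\label{drift}
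2(s_i-\theta_n)+\frac1n\sum_{j\ne i}R(\lambda^i,\lambda^j),\qquad
R(x,y)=\frac{2(|x|\wedge|y|)}{x-y}\mathbf 1_{xy>0},
\end{equation}
with $s_i=(i-\frac12)/n$ and $\theta_n=(1-c_n)/2$. The particles pushed to the left at the origin are thus the first $k_n=\#\{i:s_i<\theta_n\}$ ones. We define the crossed mass and the last crossing time by
\[a^n_t=\frac1n\#\{i\le k_n:\lambda^i_t\le0\},\qquad \tau_n=\inf\{t\ge0:\lambda^{k_n}_t\le0\}.\]
Our assumption is the following.
\begin{itemize}
\item[(H)] $\beta>0$ is fixed, $c_n\to c\in(-1,1)$, $\nu^n_0\to\nu_0$ in $\mathcal P_1$, and $\nu_0((-\infty,0])<\theta:=\frac{1-c}2$.
\end{itemize}
The last condition holds in particular when $\nu_0$ is carried by $(0,\infty)$. We will check that under (H), for large $n$, the first $k_n$ particles stay nonpositive once they are so, and that the others never become negative.

\begin{theorem}[Crossing in finite time]\label{th:cross}
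Assume (H). There are a time $T\in(0,\infty)$ and a continuous nondecreasing function $(a_t)_{t\ge0}$, depending only on $c$ and $\nu_0$, such that $a_t<\theta$ for $t<T$, $a_t=\theta$ for $t\ge T$, and, in probability,
\[a^n_t\longrightarrow a_t\quad\text{for every }t>0,\qquad\qquad\tau_n\longrightarrow T.\]
Moreover, if $q_0$ is the quantile function of $\nu_0$, then
\begin{equation}\label{bounds}
0<\sup_{z>0}\Big(\int\frac{\nu_0(dx)}{z+x^+}-\frac\theta z\Big)\le\frac1T\le\int_\theta^1\frac{ds}{q_0(s)}.
\end{equation}
\end{theorem}

For $\nu_0=\delta_1$, the bounds read $(1-\theta)^{-1}\le T\le(1-\sqrt\theta)^{-2}$. If $q_0^+$ is multiplied by $\eps$ on $(0,\theta)$, the two bounds have the same limit as $\eps\to0$, so neither can be improved by a constant factor. In particular, $T$ does not tend to $0$ when the mass that has to cross starts very near the origin. We do not have a closed formula for $T$.

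\begin{theorem}[Mean-field limit after the crossing]\label{th:after}
Assume (H). For every $t$, $\nu^n_t$ converges in probability in $\mathcal P_1$ to a deterministic measure $\nu_t$, and $a_t=\nu_t((-\infty,0])$. For $t\ge T$ we have $\nu_t=\theta\check\nu^-_t+(1-\theta)\nu^+_t$, where $\nu^\pm_t$ are probability measures on $[0,\infty)$ and
\[\sqrt{\nu^+_t}=\sqrt{\nu^+_T}\boxplus\mathrm{sc}_{(1-\theta)(t-T)},\qquad
\sqrt{\nu^-_t}=\sqrt{\nu^-_T}\boxplus\mathrm{sc}_{\theta(t-T)}.\]
The crossing never ends with a gap to the right of the origin. More precisely,
\begin{equation}\label{crit}
\int\frac{\nu^+_T(dx)}{x}=\infty.
\end{equation}
\end{theorem}

Since $K(x,y)=1$ for $y\le0<x$, the positive particles move exactly as if those which have crossed were frozen at $0$. For $0<c<1$, the answer to the question above is therefore that exactly half of the atom is built, and in finite time. From then on the positive part evolves like the spectrum of a \emph{square} Wishart matrix, whatever the value of $c$.

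\paragraph{}
The signed system was studied at fixed $n$ by Graczyk and Ma\l ecki \cite{GM} for $\beta=1$. Their Theorem 5 shows that, from nonnegative positions, exactly $k_n$ particles eventually become negative, so the fraction $\theta$ can be read from their work. It gives no estimate of the time needed. Lenczewska, Ma\l ecki and So\l tysiak \cite{LMS} constructed the system for all $\beta>0$ and estimated, at fixed $n$, the tail of the \emph{first} hitting time of zero.

Ma\l ecki and P\'erez \cite{MP} proved tightness and derived the limit equation for general matrix flows, following the approach of \cite{RS}. In their Section 6 they show that uniqueness fails in the signed Wishart case, by exhibiting two-sided Marchenko--Pastur flows issued from $\delta_0$. The equilibrium of our Section \ref{sec:appl} belongs to that family. Comparison principles for such equations are developed in \cite{BDLL,BLL}, the Wishart case being treated in \cite{BDLL} for $c\ge1$. The Wishart Burgers equation with constant coefficients is solved by characteristics in \cite{BNW,FG}.

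\paragraph{}
The contribution of this paper is the description of the crossing. During it, a coefficient of the Burgers equation is itself unknown, and the explicit solutions just mentioned no longer apply. The sign of that coefficient is enough to prove that $T$ is finite. The convergence of $\tau_n$ concerns a single particle and does not follow from the mean-field limit. It rests on \eqref{crit}, which forces the upper particles to press strongly on any particle that is late. As tools we need a uniqueness class for the limit equation and some polynomial rate of convergence. We obtain them by combining the monotonicity of $K$ used in \cite{LMS}, a smoothing of $|x|$ in the manner of Yamada and Watanabe, and the comparison of systems of different sizes used by Guillin, Le Bris and Monmarch\'e \cite{GLM} for Dyson Brownian motion.

\paragraph{}
Section \ref{sec:mf} states the results on the limit equation. Section \ref{sec:appl} applies them to the processes $W(\beta_1,\beta_2)$ of \cite{Kahn}. Section \ref{sec:tools} gathers tools, and Section \ref{sec:proofs} contains the proofs.

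\section{The mean-field equation}\label{sec:mf}

In this section $c\in\R$ and $\theta=(1-c)/2$. Set
\[\cL f(x,y)=\frac c2\big(f'(x)+f'(y)\big)+\frac{|x|+|y|}2\,\frac{f'(x)-f'(y)}{x-y},\]
the last quotient being $f''(x)$ on the diagonal. A \emph{solution} is a continuous path $(\nu_t)_{t\ge0}$ in $\mathcal P_1$ such that, for every $f\in C^2(\R)$ with $f'$ and $f''$ bounded,
\begin{equation}\label{weak}
\langle\nu_t,f\rangle=\langle\nu_0,f\rangle+\int_0^t\langle\nu_s\otimes\nu_s,\cL f\rangle\,ds.
\end{equation}
It is \emph{admissible} if $\nu_t(\{0\})=0$ for almost every $t$. The reflection $x\mapsto-x$ preserves both notions and changes $(c,\theta)$ into $(-c,1-\theta)$. For a solution, we denote by $q_t$ the quantile function of $\nu_t$, and we set
\[a_t=\nu_t((-\infty,0]),\qquad b_t=\nu_t([0,\infty)),\qquad h_t=\theta-a_t,\]
\[w_t(z)=\int\frac{z}{z+x^+}\,\nu_t(dx)-\theta,\qquad U_t(\zeta)=\frac{w_t(-\zeta^2)}{\zeta},\]
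for $z\in\mathbb C\setminus(-\infty,0]$ and $\Im\zeta>0$. Thus $U_t(\zeta)+\theta/\zeta$ is the Cauchy--Stieltjes transform of the symmetrized law of $\sqrt{x^+}$ under $\nu_t$.

\begin{proposition}[Complex Burgers equation with a source]\label{prop:burgers}
Every solution satisfies, in time-integrated form,
\begin{equation}\label{burgers}
z\,\partial_tw=2zw\,\partial_zw-w^2+h_t^2,\qquad\text{that is,}\qquad\partial_tU+U\partial_\zeta U=-\frac{h_t^2}{\zeta^3}.
\end{equation}
For $t>0$, $\nu_t$ has no atom outside the origin.
\end{proposition}

\begin{theorem}[Selection of the limit]\label{th:mf}
Every $\nu_0\in\mathcal P_1$ is the initial value of a unique admissible solution. It has the following properties.
\begin{itemize}
\item[(i)] There is a universal constant $C$ such that, for all $n\ge2$, $\beta>0$, $c_n\in\R$ and $t\ge0$,
\[\E W_1(\nu^n_t,\nu_t)\le W_1(\nu^n_0,\nu_0)+t|c_n-c|+C\Big(1+\frac1\beta\Big)\big(\langle\nu_0,|x|\rangle+(1+|c|)t\big)\frac{\log n}{\sqrt n}.\]
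\item[(ii)] If $\tilde\nu$ is another admissible solution, then $W_1(\nu_t,\tilde\nu_t)\le W_1(\nu_0,\tilde\nu_0)$, and $\tilde q_0\le q_0$ implies $\tilde q_t\le q_t$.
\item[(iii)] If $|c|<1$, the functions $a_t\wedge\theta$ and $b_t\wedge(1-\theta)$ are nondecreasing.
\end{itemize}
\end{theorem}

We do not claim that the rate in (i) is optimal.

\begin{remark}
The following picture is not used in the proofs. By \eqref{drift}, the quantile of order $s$ has velocity $2(s-\theta)$ at the origin. The Marchenko--Pastur atom carries the orders $s\in(0,2\theta)$. Its mean velocity is zero, which is all that \eqref{weak} detects, but its two halves move apart. It is the analog of a stationary shock violating the entropy condition, and $\theta$ is the sonic point.
\end{remark}

\section{Application to general Wishart processes}\label{sec:appl}

Let $\beta_1,\beta_2,\kappa,\gamma>0$. The signed version of the process $W(\beta_1,\beta_2)$ of \cite{Kahn} is
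\[d\lambda^{i,W}_t=\frac{2\kappa}{\sqrt m}\sqrt{|\lambda^{i,W}_t|}\,dB^i_t-2\gamma\lambda^{i,W}_tdt+\beta_1\kappa^2\Big(1+\frac{\beta_2}m\sum_{j\ne i}K(\lambda^{i,W}_t,\lambda^{j,W}_t)\Big)dt.\]
Let $\nu^{n,W}_t$ be its empirical measure. Since $K$ is homogeneous of degree zero, this process can be realized from \eqref{sde}, with $\beta=\beta_1\beta_2$ and $c_n=m/(\beta_2n)$, as
\begin{equation}\label{change}
\lambda^{i,W}_t=\frac{\beta\kappa^2n}{m}\,e^{-2\gamma t}\lambda^i_{\varphi(t)},\qquad\varphi(t)=\frac{e^{2\gamma t}-1}{2\gamma}.
\end{equation}
Suppose that $n/m\to\alpha\in(0,\infty)$ with $\rho:=\beta_2\alpha>1$, which is the range excluded in \cite[Theorem 3.5]{Kahn}. If the rescaled initial data satisfy (H), then Theorems \ref{th:cross} and \ref{th:after} apply with $c=1/\rho$, and the last crossing time tends to $\frac1{2\gamma}\log(1+2\gamma T)$.

Let $\mu^{\mathrm{MP}_{1,\sigma}}$ be the Marchenko--Pastur law of shape one and scale $\sigma$, that is, the image of $\mathrm{sc}_{\sigma^2}$ by $x\mapsto x^2$.

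\begin{theorem}[Long time behavior]\label{th:long}
Assume $n/m\to\alpha\in(0,\infty)$, $\rho=\beta_2\alpha>1$ and $\sup_n\langle\nu^{n,W}_0,|x|\rangle<\infty$. Set
\[\nu_\infty=\frac{\rho-1}{2\rho}\,\check\mu^{\mathrm{MP}_{1,\sigma_-}}+\frac{\rho+1}{2\rho}\,\mu^{\mathrm{MP}_{1,\sigma_+}},\qquad\sigma_\pm^2=\frac{\rho\pm1}2\cdot\frac{\beta_1\kappa^2}{2\gamma}.\]
There is a constant $C$ such that, for all large $n$ and all $t\ge0$,
\[\E W_1(\nu^{n,W}_t,\nu_\infty)\le C\Big(e^{-2\gamma t}+\Big|\frac nm-\alpha\Big|+\frac{\log n}{\sqrt n}\Big).\]
\end{theorem}

The limit is therefore the same however $n$ and $t$ go to infinity. It is not the stationary Marchenko--Pastur law of shape $\rho$, even if $\nu^{n,W}_0$ converges to that law.

\section{Useful tools}\label{sec:tools}

\subsection{Free convolution and optimal transport}\label{sec:facts}

Let $G_t(\zeta)=\int(\zeta-x)^{-1}\mu_t(dx)$ for a continuous family of probability measures, and let $v>0$. If $\partial_tG+vG\partial_\zeta G=0$ on the upper half-plane, then following characteristics backwards gives $G_t(\zeta)=G_0(\zeta-vtG_t(\zeta))$. This relation characterizes $\mu_t=\mu_0\boxplus\mathrm{sc}_{vt}$, and this measure has a density for $t>0$ \cite{Biane}.

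For $\eps>0$, set
\[\phi(v)=\sqrt{v^2+\eps^2},\qquad J_\eps(\nu)=\iint\frac{\eps}{\eps+|y|+|y'|}\,\nu(dy)\nu(dy').\]
Then $|\phi'|\le1$ and $0<\phi''(v)\le\min(1/\eps,1/|v|,\eps/v^2)$. Also, $J_\eps(\nu)$ decreases to $\nu(\{0\})^2$ as $\eps\downarrow0$.

For $\nu,\tilde\nu\in\mathcal P_1$ with quantile functions $q,\tilde q$, let $\Phi(\nu,\tilde\nu)=\int_0^1\phi(q-\tilde q)\,ds$, so that $W_1\le\Phi\le W_1+\eps$. As $\phi$ is convex, $\Phi$ is the optimal transport cost for $\phi(x-y)$. Kantorovich duality \cite[Theorem 5.10]{Villani} provides functions
\[f(x)=\inf_y\big(\phi(x-y)-g(y)\big),\qquad g(y)=\inf_x\big(\phi(x-y)-f(x)\big)\]
with $f(q)+g(\tilde q)=\phi(q-\tilde q)$ almost everywhere. These formulas show that $f$ and $g$ are $1$-Lipschitz, and concave after subtraction of $x^2/(2\eps)$. They are thus differentiable outside a countable set. If $\nu$ and $\tilde\nu$ have no atoms, it follows that
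\begin{equation}\label{potentials}
f'(q)=\phi'(q-\tilde q)=-g'(\tilde q)\quad\text{almost everywhere on }(0,1).
\end{equation}

\subsection{An inequality for the interaction}

\begin{lemma}\label{lem:pair}
If $x>x'$ and $y>y'$, then
\[\big(\phi'(x-y)-\phi'(x'-y')\big)\big(K(x,x')-K(y,y')\big)\le\frac{6\eps}{\eps+|y|+|y'|}.\]
\end{lemma}

\begin{proof}
Put $v=x-y$, $v'=x'-y'$, $d=x-x'$, $e=y-y'$, $S=|x|+|x'|\ge d$ and $S'=|y|+|y'|\ge e$. Let $D=|v-v'|=|d-e|$ and $p=|v|+|v'|\ge|S-S'|$. Since
\[\frac Sd-\frac{S'}e=\frac1d\Big(S-S'-(d-e)\frac{S'}e\Big)=\frac1e\Big(S-S'-(d-e)\frac Sd\Big),\]
the quantity $\Delta=(v-v')(K(x,x')-K(y,y'))$ satisfies
\[\Delta\le\frac Dd\Big(p-\frac{DS'}e\Big)\le\frac Dd(p-D),\qquad\Delta\le\frac De(p-D).\]
We may assume $\Delta>0$. Then $p>D$, that is $vv'>0$, and $D/e<p/S'$. As $D\le d\vee e$, we get
\[\Delta\le p-D=2(|v|\wedge|v'|),\qquad\Delta\le\frac{p(p-D)}{S'}\le\frac{4vv'}{S'}.\]
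By the bounds on $\phi''$, the quotient $(\phi'(v)-\phi'(v'))/(v-v')$ is at most $1/(|v|\wedge|v'|)$ and at most $\eps/(vv')$. The product to be estimated is therefore at most $\min(2,4\eps/S')\le6\eps/(\eps+S')$.
\end{proof}

\subsection{The system without noise}

Consider $N$ distinct points $y_1<\dots<y_N$ moving according to
\begin{equation}\label{ode}
\dot y_k=c+\frac1N\sum_{l\ne k}K(y_k,y_l)=2(s_k-\theta)+\frac1N\sum_{l\ne k}R(y_k,y_l),\qquad s_k=\frac{k-1/2}N.
\end{equation}
Let $\eta^N_t$ be their empirical measure and $M^N_t=\langle\eta^N_0,|x|\rangle+(1+|c|)t$.

\begin{lemma}\label{lem:ode}
The solution of \eqref{ode} is global and has no collision. Moreover $\langle\eta^N_t,|x|\rangle\le M^N_t$ and, with a universal constant $C$,
\begin{equation}\label{occ}
\int_0^tJ_\eps(\eta^N_s)\,ds\le C\eps\log^2\Big(2+\frac{M^N_t}\eps\Big)+\frac{2t}N.
\end{equation}
\end{lemma}

\begin{proof}
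The terms $R$ cancel in the derivative of $\sum|y_k|$, and $2|s_k-\theta|\le1+|c|$. This gives the moment bound. Next,
\[\frac d{dt}\sum_{k>l}\log(y_k-y_l)=\frac1N\sum_k\sum_{j,l\ne k}\frac{|y_k|+|y_l|}{(y_k-y_j)(y_k-y_l)}\ge0.\]
Indeed, the terms $j=l$ are nonnegative, and the six terms attached to three distinct indices add up to a second divided difference of the convex function $|x|$. Hence there is neither explosion nor collision.

Fix $z>0$. Let $g_k=1/(z+|y_k|)$, and let $\sigma_k=1$ if $s_k\ge\theta$ and $\sigma_k=-1$ otherwise. The quantity $\Lambda=\frac1N\sum_k\sigma_k\sgn(y_k)\log(1+|y_k|/z)$, an analog of a Kruzhkov entropy, satisfies
\[\dot\Lambda=\frac2N\sum_k|s_k-\theta|g_k+\frac1{N^2}\sum_{k>l}(\sigma_kg_k-\sigma_lg_l)R(y_k,y_l).\]
In the last sum, the terms with $\sigma_k\ne\sigma_l$ are nonnegative. Each other term is at least
\[-2(|y_k|\wedge|y_l|)g_kg_l=2zg_kg_l-2(g_k\wedge g_l).\]
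Now $N|s_k-\theta|$ is at least the number of $l$ with $\sigma_l=\sigma_k$ and $|s_l-\theta|<|s_k-\theta|$. So the first sum compensates all the terms $g_k\wedge g_l$. With $\ell_t(z)=\frac zN\sum_kg_k$, we obtain
\[\dot\Lambda\ge\frac{2z}{N^2}\sum_{k>l,\ \sigma_k=\sigma_l}g_kg_l\ge\frac1z\Big(\frac{\ell_t(z)^2}2-\frac1N\Big).\]
By Jensen's inequality, $|\Lambda|\le\log(1+M^N_t/z)$ on $[0,t]$. Thus
\[\int_0^t\ell_s(z)^2ds\le4z\log(1+M^N_t/z)+2t/N.\]
Finally, $(\eps+|y|+|y'|)^{-1}\le\int_\eps^\infty(z+|y|)^{-1}(z+|y'|)^{-1}dz$, so that $J_\eps(\eta^N_s)\le\eps\int_\eps^\infty\ell_s(z)^2z^{-2}dz$. Integrating in time gives \eqref{occ}.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first prove Theorems \ref{th:cross} and \ref{th:after} from the results of Section \ref{sec:mf}. Those results are proved afterwards, independently.

A \emph{characteristic} is a solution of $\dot\zeta=U_t(\zeta)$. By \eqref{burgers}, the value of $U$ along it is locally Lipschitz, with derivative $-h_t^2/\zeta^3$ almost everywhere. On the imaginary axis, write $U_t(\mathrm iy)=-\mathrm iu_t(y)$, that is, $u_t(y)=w_t(y^2)/y$. There the characteristics satisfy
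\begin{equation}\label{char}
\dot y=-u_t(y),\qquad\frac d{dt}\,u_t(y(t))=\frac{h_t^2}{y^3}\ge0.
\end{equation}
In the next two lemmas, $|c|<1$ and $\nu$ is an admissible solution.

\begin{lemma}[Balanced initial data]\label{lem:bal}
Suppose $a_0\ge\theta$ and $b_0\ge1-\theta$. Then $\nu_t=\theta\check\nu^-_t+(1-\theta)\nu^+_t$ for probability measures $\nu^\pm_t$ on $[0,\infty)$, with
\[\sqrt{\nu^+_t}=\sqrt{\nu^+_0}\boxplus\mathrm{sc}_{(1-\theta)t},\qquad\sqrt{\nu^-_t}=\sqrt{\nu^-_0}\boxplus\mathrm{sc}_{\theta t},\qquad u_t(y)=u_0(y+tu_t(y)).\]
\end{lemma}

\begin{proof}
By Theorem \ref{th:mf}(iii), $a_t\ge\theta$ and $b_t\ge1-\theta$ for all $t$, which gives the decomposition. By admissibility, $a_t+b_t=1$, and hence $h_t=0$, for almost every $t$. Since $U_t/(1-\theta)$ is the Cauchy--Stieltjes transform of $\sqrt{\nu^+_t}$, the first and third formulas follow from \eqref{burgers} and Section \ref{sec:facts}. The second follows by reflection.
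\end{proof}

\begin{lemma}[A characteristic reaching the origin]\label{lem:char}
Let $t_1\ge0$ and $y_1>0$ satisfy $u_{t_1}(y_1)>0$, and let $t\ge t_1+y_1/u_{t_1}(y_1)$. Then $a_t\ge\theta$, and $u_t(y)\ge(y_1-y)/(t-t_1)$ for all $y>0$.
\end{lemma}

\begin{proof}
By \eqref{char}, $u$ stays at least $u_{t_1}(y_1)$ along the characteristic issued from $(t_1,y_1)$. This curve therefore tends to $0$ at some time $t_2\le t$. The function $w_s$ is nondecreasing on $(0,\infty)$ and is positive at $y(s)^2$. Letting $s\uparrow t_2$ gives $w_{t_2}(z)\ge0$ for every $z>0$, and letting $z\downarrow0$ gives $a_{t_2}\ge\theta$. By Theorem \ref{th:mf}(iii), $a_s\ge\theta$, and so $u_s\ge0$, for all $s\ge t_2$.

Now follow backwards the characteristic through $(t,y)$. It cannot escape to infinity, because $|u_s(y)|\le1/y$. It stays at least $y$ on $[t_2,t]$, and on $[t_1,t_2)$ it cannot meet the first characteristic. At time $t_1$ it is thus above $y_1$. Along it, $u\le u_t(y)$ by \eqref{char}. Hence $y_1-y\le(t-t_1)u_t(y)$.
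\end{proof}

\begin{proof}[Proof of Theorems \ref{th:cross} and \ref{th:after}]
Let $\nu$ be the admissible solution issued from $\nu_0$. It is the limit of $\nu^n$ by Theorem \ref{th:mf}(i).

\medskip\noindent\emph{Step 1: the time $T$.}
Let $\tilde\nu$ be the admissible solution whose initial quantile function is $q_0\wedge0$ on $(0,\theta]$ and $q_0$ on $(\theta,1)$. Since $a_0<\theta$, we have $q_0>0$ on $(\theta,1)$, and Lemma \ref{lem:bal} applies to $\tilde\nu$. A free convolution with a semicircle law has no atom, so Theorem \ref{th:mf}(ii) gives
\begin{equation}\label{compare}
q_t\ge\tilde q_t>0\quad\text{on }(\theta,1),\text{ for all }t\ge0.
\end{equation}
Hence $a_t\le\theta$. The function $a$ is then nondecreasing by Theorem \ref{th:mf}(iii). It is upper semicontinuous, and therefore right-continuous.

Set $T=\inf\{t:a_t=\theta\}>0$. Lemma \ref{lem:char} gives $T\le z/w_0(z)$ whenever $w_0(z)>0$, which holds for large $z$ because $w_0(\infty)=1-\theta$. This proves the first two inequalities in \eqref{bounds}. Lemma \ref{lem:bal}, applied from time $T$, gives the free convolution formulas of Theorem \ref{th:after}.

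\medskip\noindent\emph{Step 2: three moments.}
For $z>0$, let $X=x^+/(z+x^+)$ and $\mathcal D=z\partial_z$, and set
\[A=\langle\nu_t,X(1-X)\rangle,\qquad Q=\langle\nu_t,X^2(1-X)\rangle.\]
Note that $w+h_t=\int_{x>0}(1-X)\,d\nu_t$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{CS}
0\le Q\le A\le w+h_t,\qquad A^2\le(w+h_t)\,Q.
\end{equation}
From $\mathcal DX=-X(1-X)$ we get $\mathcal Dw=A$, $\mathcal DA=2Q-A$ and $|\mathcal DQ|\le2Q$. Differentiating \eqref{burgers} in $z$ then yields, at fixed $z$,
\begin{equation}\label{system}
\begin{aligned}
z\,\partial_tw&=h_t^2-w^2+2wA,\\
z\,\partial_tA&=-h_t^2+w^2-6wA+2A^2+4wQ,\\
z\,\partial_tQ&=4wA-5A^2+6AQ-6wQ+2w\,\mathcal DQ.
\end{aligned}
\end{equation}
The unknown $h_t$ does not appear in the last line.

\medskip\noindent\emph{Step 3: $a$ is continuous.}
Suppose that at some $t_0>0$ we have $h:=\lim_{t\uparrow t_0}h_t>\omega:=h_{t_0}\ge0$. At time $t_0$, $(w,A,Q)\to(-\omega,0,0)$ as $z\to0$. We evaluate these functions at time $t_0-\sigma z$, with $0<\sigma\le1$. The following expansions hold up to errors which tend to $0$ with $z$, uniformly in $\sigma$.

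The right-hand sides of \eqref{system} are bounded, so $w=-\omega+O(\sigma)$ and $A,Q=O(\sigma)$. Inserting this in \eqref{system} gives $A=(h^2-\omega^2)\sigma+O(\sigma^2)$ and $Q=O(\sigma^2)$. Inserting once more gives $Q=2\omega(h^2-\omega^2)\sigma^2+O(\sigma^3)$. Letting $z\to0$ and then $\sigma\to0$ in \eqref{CS}, we obtain
\[(h^2-\omega^2)^2\le2\omega(h-\omega)(h^2-\omega^2).\]
This means $h+\omega\le2\omega$, a contradiction.

\medskip\noindent\emph{Step 4: proof of \eqref{crit}.}
Suppose that $I=\int_\theta^1ds/q_T(s)<\infty$. At time $T$ we then have $0\le Q\le A\le w\le Iz$. For $t<T$, define the positive functions
\[\Pi(t)=\int_t^Th_s^2\,ds,\qquad Z(t)=\int_t^T\Pi(s)^2ds\le(T-t)\Pi(t)^2.\]
Fix $t$ close to $T$ and take $z=Z(t)^{1/4}$. Below, $C$ depends only on $I$. For $s\in[t,T]$, let $E(s)=\frac1z\int_s^T(w_r^2+A_r^2)\,dr$. Integrating \eqref{system} from $s$ to $T$ gives
\begin{equation}\label{boot}
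\Big|w_s+\frac{\Pi(s)}z\Big|+\Big|A_s-\frac{\Pi(s)}z\Big|+Q_s\le C\big(z+E(s)\big).
\end{equation}
If $E(s)\le5z$, then $w_r^2+A_r^2\le4\Pi(r)^2/z^2+Cz^2$ on $[s,T]$, and so
\[E(s)\le4Z(t)/z^3+C(T-t)z=\big(4+C(T-t)\big)z.\]
When $T-t$ is small, this is less than $5z$. Since $E$ is continuous and $E(T)=0$, we conclude that $E(t)\le5z$. The right-hand side of \eqref{boot} at $s=t$ is thus at most $Cz$.

On the other hand, $z\le\sqrt{T-t}\;\Pi(t)/z$. So for $t$ close to $T$,
\[w_t\le0,\qquad A_t\ge\frac{\Pi(t)}{2z},\qquad Q_t\le Cz.\]
Now \eqref{CS} gives $\Pi(t)^2\le Ch_tz^3$, that is, $\Pi^4\le Ch_t^2Z^{3/2}$. This can be written
\[\frac d{dt}Z^{-1/2}=\frac{\Pi^2}{2Z^{3/2}}\le C\,\frac{h_t^2}{\Pi^2}=C\,\frac d{dt}\,\frac1\Pi.\]
Integrating from a fixed time close to $T$, we see that $\Pi Z^{-1/2}$ stays bounded as $t\uparrow T$. But $\Pi Z^{-1/2}\ge(T-t)^{-1/2}$. This contradiction proves \eqref{crit}.

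\medskip\noindent\emph{Step 5: the last inequality in \eqref{bounds}.}
Let $I_0=\int_\theta^1ds/q_0(s)$. For the solution $\tilde\nu$ of Step 1, $\tilde u_t(y)/y=\int_\theta^1(y^2+\tilde q_t(s))^{-1}ds$. Lemma \ref{lem:bal} thus gives $\tilde u_t(y)\le I_0(y+t\tilde u_t(y))$. If $tI_0<1$, letting $y\to0$ and using \eqref{compare}, we get $\int_\theta^1ds/q_t(s)\le I_0/(1-tI_0)<\infty$. By \eqref{crit}, $TI_0\ge1$.

\medskip\noindent\emph{Step 6: the crossed mass.}
For $j\le k_n$, let $\Sigma^j=\sum_{i\le j}(\lambda^i)^+$. The local times of the $\lambda^i$ at zero vanish \cite[Lemma 2]{LMS}, and we apply Tanaka's formula as in \cite[Lemma 4]{LMS}. The process $\Sigma^j$ has quadratic variation $\frac4{\beta n}\Sigma^jdt$. Its drift is the sum of \eqref{drift} over the $i\le j$ with $\lambda^i>0$. In this sum $s_i<\theta_n$, and the terms $R(\lambda^i,\lambda^l)$ with $l\le j$ vanish or cancel. For $l>j$ we have $R(\lambda^i,\lambda^l)\le-2\lambda^i/\lambda^l$. Hence, for any $z>0$, the drift is at most
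\begin{equation}\label{press}
-2H^j_t\,\Sigma^j_t,\qquad H^j_t=\frac1n\sum_{l>j}\frac1{z+(\lambda^l_t)^+}.
\end{equation}
In particular, $\Sigma^j$ is a nonnegative supermartingale, and it stays at zero once there. So $a^n$ is nondecreasing. In the same way, $\sum_{i>k_n}(\lambda^i)^-$ is a nonnegative supermartingale. For large $n$ it starts from zero by (H), so the particles $i>k_n$ never become negative.

We have $a^n_t=\nu^n_t((-\infty,0])\wedge\frac{k_n}n\to a_t$ in probability whenever $\nu_t(\{0\})=0$. Such times are dense. By the monotonicity of $a^n$ and the continuity of $a$, the convergence holds for all $t>0$. For $0<t<T$ we have $a_t<\theta=\lim k_n/n$, and therefore $\mathbb P(\tau_n\le t)\to0$.

\medskip\noindent\emph{Step 7: the last particle.}
Fix $\delta>0$. By \eqref{crit}, $u_T(y)/y\to\infty$ as $y\to0$. Choose $y_1>0$ with $u_T(y_1)>y_1/\delta$. Let $\bar\nu^n$ be the admissible solution with parameter $c_n$ issued from $\nu^n_0$, and let $\bar u^n$ be the associated function. By Theorem \ref{th:mf}(i),
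\begin{equation}\label{close}
\sup_{t\le T+2\delta}\E W_1(\nu^n_t,\bar\nu^n_t)=O(n^{-1/2}\log n).
\end{equation}
In particular $\bar\nu^n_T\to\nu_T$, so $\bar u^n_T(y_1)>y_1/\delta$ for large $n$. Lemma \ref{lem:char} then gives
\[\bar u^n_t(y)\ge\frac{y_1}{4\delta}\qquad\text{for }0<y\le y_1/2\text{ and }T+\delta\le t\le T+2\delta.\]
Take $j=k_n$ and $z=n^{-1/5}$ in \eqref{press}, and drop the index $j$. The function $x\mapsto1/(z+x^+)$ is bounded by $1/z$ and is $z^{-2}$-Lipschitz, and $k_n\le n\theta_n+1$. On the same time interval we thus have
\[H_t\ge\frac{\bar u^n_t(\sqrt z)}{\sqrt z}-\frac{W_1(\nu^n_t,\bar\nu^n_t)}{z^2}-\frac1{nz}\ge\frac{y_1}{4\delta}\,n^{1/10}-n^{2/5}W_1(\nu^n_t,\bar\nu^n_t)-1.\]
By \eqref{close}, $\int_0^{T+2\delta}H_t\,dt\ge2\log n$ with probability tending to one. By \eqref{press}, $\Sigma_t\exp(2\int_0^tH_s\,ds)$ is a nonnegative supermartingale, with initial value $O(n)$. Markov's inequality now shows that
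\[\mathbb P\big(\Sigma_{T+2\delta}\le n^{-2}\big)\longrightarrow1.\]

It remains to see that such a small value is absorbed. We use the classical computation for a squared Bessel process of dimension zero. For $r>0$, let $\psi(t)=\frac{\beta n}{2(T+3\delta+r-t)}$, so that $\psi'=\frac2{\beta n}\psi^2$. By It\^o's formula, $e^{-\psi(t)\Sigma_t}$ is a bounded submartingale on $[T+2\delta,T+3\delta]$. Letting $r\to0$ gives
\[\mathbb P(\tau_n\le T+3\delta)=\mathbb P(\Sigma_{T+3\delta}=0)\ge\E\exp\Big(-\frac{\beta n\,\Sigma_{T+2\delta}}{2\delta}\Big)\longrightarrow1.\]
Together with Step 6, this proves that $\tau_n\to T$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:burgers}]
We have $|\cL f|\le C(\|f'\|_\infty+\|xf''\|_\infty)$, with $C$ depending only on $c$. Indeed, either $|x-y|\ge(|x|+|y|)/3$, or $x/y\in[1/2,2]$.

Let $g(x)=\mathbf 1_{x>0}/(z+x)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Apply \eqref{weak} to $f_r(x)=\int_0^xg(y)\chi(y/r)\,dy$, and let $r\to0$ by dominated convergence. The interaction term of $\cL f_r$ tends to $g(x)/2$ if $y\le0<x$, to $0$ if $x,y\le0$, and to $zg(x)g(y)-\frac12(g(x)+g(y))$ if $x,y>0$. Since $z\langle\nu_t,g\rangle=w_t+h_t$, we obtain, in integrated form,
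\[\frac d{dt}\big\langle\nu_t,\log(z+x^+)\big\rangle=(c-1+2a_t)\langle\nu_t,g\rangle+z\langle\nu_t,g\rangle^2=\frac{w_t(z)^2-h_t^2}z.\]
Both sides are analytic in $z$, with locally uniform bounds. Applying $z\partial_z$ gives the first equation in \eqref{burgers}, and $z=-\zeta^2$ gives the second.

Suppose that $\nu_t(\{\xi^2\})=2p>0$ for some $t>0$ and $\xi>0$. For small $r$, we have $|U_t(\xi+\mathrm ir)|\le2/r$ and $\Im U_t(\xi+\mathrm ir)\le-p/r+O(1)$. Follow the characteristic through this point backwards for a time $r^{3/2}$. As long as it stays within distance $\xi/2$ of $\xi$, the value of $U$ along it changes by $O(r^{3/2})$. So it does stay there, and it ends at a point with $\Im\zeta\ge p\sqrt r/2$ and $|U|\ge p/(2r)$. For small $r$, this contradicts $|U|\le1/\Im\zeta+|\theta/\zeta|$. Atoms on the negative half-line are excluded by reflection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mf}]
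\emph{Comparison of two systems.} Let $N=Ln$ with $L$ an integer, and consider a solution of \eqref{ode}. Split its indices into $n$ consecutive blocks of size $L$. Then
\[\Phi(\nu^n_s,\eta^N_s)=\frac1N\sum_k\phi(v_k),\qquad v_k=\lambda^{\lceil k/L\rceil}_s-y_k(s).\]
Fix $t>0$ and put $M=M^N_t\ge t$. We apply It\^o's formula on $[0,t]$ and group the interactions by pairs. The drift has four parts.
\begin{itemize}
\item The constant drifts contribute at most $|c_n-c|$.
\item The pairs in different blocks contribute at most $3J_\eps(\eta^N_s)$, by Lemma \ref{lem:pair}.
\item A pair in the same block has $v_k-v_l=y_l-y_k$, and contributes
\[-N^{-2}\big(\phi'(v_k)-\phi'(v_l)\big)K(y_k,y_l)\le N^{-2}(|y_k|+|y_l|)/\eps.\]
The total is at most $M/(n\eps)$.
\item Since $\phi''(v_k)|\lambda^{\lceil k/L\rceil}|\le1+|y_k|/\eps$, the It\^o term is at most $\frac2{\beta n}(1+M/\eps)$.
\end{itemize}
Take expectations, using localization and Fatou's lemma. With \eqref{occ} and $\eps=M/(\sqrt n\log n)$, this gives
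\begin{equation}\label{cauchy}
\E W_1(\nu^n_t,\eta^N_t)\le W_1(\nu^n_0,\eta^N_0)+t|c_n-c|+C\Big(1+\frac1\beta\Big)M^N_t\,\frac{\log n}{\sqrt n}.
\end{equation}
The same proof, without the It\^o term, applies with $\eta^n$ in place of $\nu^n$.

\medskip\noindent\emph{Existence and (i).} Choose distinct initial points such that $\eta^N_0\to\nu_0$ in $\mathcal P_1$. By \eqref{cauchy}, along $N=j!$ the paths $\eta^N$ form a Cauchy sequence in $\mathcal P_1$, locally uniformly in time. They satisfy \eqref{weak} up to the diagonal terms, which are $O(1/N)$. As $\cL f$ is continuous with linear growth, the limit $\nu$ is a solution. Letting $N\to\infty$ and then $\eps\to0$ in \eqref{occ} shows that it is admissible. Letting $N\to\infty$ in \eqref{cauchy} gives (i).

\medskip\noindent\emph{Uniqueness and (ii).} Let $\nu$ and $\tilde\nu$ be any two admissible solutions, and let $\Phi_t=\Phi(\nu_t,\tilde\nu_t)$. Fix $t>0$, and let $f,g$ be the functions of Section \ref{sec:facts} for the pair $(\nu_t,\tilde\nu_t)$. Let $f_j$ be the mollification of $f$ at scale $1/j$, and set $\overline\cL f=\limsup_j\cL f_j$. Define $\overline\cL g$ likewise. All these kernels are bounded above by $V(x,y)=|c|+(|x|+|y|)/(2\eps)$. For $s<t$, duality, \eqref{weak} and Fatou's lemma give
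\begin{equation}\label{dual}
\Phi_t-\Phi_s\le\langle\nu_t-\nu_s,f\rangle+\langle\tilde\nu_t-\tilde\nu_s,g\rangle
\le\int_s^t\Big(\langle\nu_r^{\otimes2},\overline\cL f\rangle+\langle\tilde\nu_r^{\otimes2},\overline\cL g\rangle\Big)dr.
\end{equation}
On a bounded time interval, $\Phi_t-Ct$ is therefore nonincreasing for some $C$. So $\Phi$ is differentiable almost everywhere, and $\Phi_t-\Phi_0\le\int_0^t\Phi'_r\,dr$.

By admissibility and Proposition \ref{prop:burgers}, for almost every $t$ neither $\nu_t$ nor $\tilde\nu_t$ has an atom. Take such a time, at which $\Phi$ is differentiable. The one-sided derivatives of a semiconcave function are continuous at its points of differentiability. Hence $\overline\cL f$ is continuous, and equal to $\cL f$, at every $(x,y)$ such that $x\ne y$ and $f$ is differentiable at $x$ and $y$. These points have full $\nu_t^{\otimes2}$-measure. The portmanteau theorem applied to $V-\overline\cL f\ge0$, and the continuity of $r\mapsto\langle\nu_r^{\otimes2},V\rangle$, give
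\[\limsup_{r\to t}\,\langle\nu_r^{\otimes2},\overline\cL f\rangle\le\langle\nu_t^{\otimes2},\cL f\rangle.\]
The same holds for $g$. Divide \eqref{dual} by $t-s$, let $s\uparrow t$ and use \eqref{potentials}. The terms containing $c$ cancel. With $v=q_t-\tilde q_t$, Lemma \ref{lem:pair} yields
\[\Phi'_t\le\frac12\iint_{(0,1)^2}\big(\phi'(v(s))-\phi'(v(s'))\big)\big(K(q_t(s),q_t(s'))-K(\tilde q_t(s),\tilde q_t(s'))\big)\,ds\,ds'\le3J_\eps(\tilde\nu_t).\]
Integrating in time and letting $\eps\to0$ gives $W_1(\nu_t,\tilde\nu_t)\le W_1(\nu_0,\tilde\nu_0)$, and in particular uniqueness. Both means increase at speed $c$, and
\[2\int_0^1(\tilde q_t-q_t)^+ds=W_1(\nu_t,\tilde\nu_t)+\langle\tilde\nu_t-\nu_t,x\rangle.\]
So the order is preserved.

\medskip\noindent\emph{Proof of (iii).} The initial points in \eqref{ode} can be chosen with $y_k(0)<0$ whenever $k/N\le a_0$. A particle with $s_k<\theta$ has negative velocity at the origin, so it cannot reach the origin from the left. Thus $\eta^N_t((-\infty,0])\ge a_0\wedge\theta-1/N$. The half-line being closed, $a_t\ge a_0\wedge\theta$. By uniqueness, the argument can be restarted at any time. The statement on $b$ follows by reflection.
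\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
Take $c=1/\rho$, so that $\theta=(\rho-1)/(2\rho)$. By Lemma \ref{lem:bal}, the admissible solution issued from $\delta_0$ is
\[\pi_t=\theta\,\check\mu^{\mathrm{MP}_{1,\sqrt{\theta t}}}+(1-\theta)\,\mu^{\mathrm{MP}_{1,\sqrt{(1-\theta)t}}},\]
which is the dilation of $\pi_1$ by the factor $t$. Let $\nu_0=\pi_{1/(2\gamma)}$. The admissible solution issued from $\nu_0$ is then, at time $\varphi(t)$, the dilation of $\nu_0$ by $e^{2\gamma t}$. Apply Theorem \ref{th:mf}(i) at that time, and rescale according to \eqref{change}. The factor $e^{-2\gamma t}\varphi(t)$ is bounded, and $|c_n-c|=O(|n/m-\alpha|)$. This gives the stated bound, with $\nu_\infty$ replaced by the dilation of $\nu_0$ by $\beta\kappa^2n/m$. That measure is at distance $O(|n/m-\alpha|)$ from the dilation of $\nu_0$ by $\beta_1\kappa^2\rho$, which is $\nu_\infty$.
\end{proof}

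\begin{thebibliography}{BDLL}
\bibitem[BDLL]{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices}, arXiv:2105.08983.
\bibitem[BLL]{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices: part II}, arXiv:2402.16376.
\bibitem[Bia]{Biane} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46 (1997), 705--718.
\bibitem[BNW]{BNW} J.-P. Blaizot, M. A. Nowak and P. Warcho\l, \emph{Universal shocks in the Wishart random matrix ensemble}, arXiv:1211.0029.
\bibitem[Bru]{Bru} M.-F. Bru, \emph{Wishart processes}, J. Theoret. Probab. 4 (1991), 725--751.
\bibitem[FG]{FG} P. J. Forrester and J. Grela, \emph{Hydrodynamical spectral evolution for random matrices}, arXiv:1507.07274.
\bibitem[GM]{GM} P. Graczyk and J. Ma\l ecki, \emph{On squared Bessel particle systems}, arXiv:1707.06295.
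\bibitem[GLM]{GLM} A. Guillin, P. Le Bris and P. Monmarch\'e, \emph{On systems of particles in singular repulsive interaction in dimension one: log and Riesz gas}, arXiv:2204.10653.
\bibitem[Kah]{Kahn} E. Kahn, \emph{Wishart processes: mean-field limit, long time behavior, and free probability}, arXiv:2009.09874.
\bibitem[LMS]{LMS} J. Lenczewska, J. Ma\l ecki and S. So\l tysiak, \emph{Squared Bessel particle systems with weak repulsion}, arXiv:2611.18356.
\bibitem[MP]{MP} J. Ma\l ecki and J. L. P\'erez, \emph{Universality classes for general random matrix flows}, arXiv:1901.02841.
\bibitem[RS]{RS} L. C. G. Rogers and Z. Shi, \emph{Interacting Brownian particles and the Wigner law}, Probab. Theory Related Fields 95 (1993), 555--570.
\bibitem[Vil]{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
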